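\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\title{On Truncation and Trimming in Cross Domain Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In optimal transport, truncating the cost is equivalent to discarding mass at a fixed price. Tukey's Gromov-Wasserstein distance (TGW) carries the first device over to alignment, and the partial Gromov-Wasserstein distance (PGW) carries the second. We determine how far apart the two can be on Euclidean spaces, with no assumption on the distributions. Let distortion be the difference of $q$-th powers of distances, penalized with exponent $p$, and normalize both costs to lie in $[0,1]$. For $q\ge2$, the least TGW cost compatible with a PGW cost of at least $u\le 1/2$ has order $\min\{u^2/k,\,u^{3/2}/k^{p/4}\}$. Here $k$ is the \emph{smaller} of the two dimensions if $q=2$ and the \emph{larger} if $q>2$. For $q<2$, which includes the original definition of TGW, the infimum is zero already between the plane and the line. For $q=1$ and supports of diameter $D$, we find its exact order in $D$. All bounds are unconditional and are matched by finitely supported examples.
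\end{abstract}

\section{Introduction}
Point clouds that live in different spaces can be matched through their internal distances. The Gromov-Wasserstein (GW) distance \citep{memoli} does so by minimizing the average distortion of a coupling, and one remote observation can dominate that average. The established remedy is \emph{trimming}: partial GW (PGW) leaves some of the mass unmatched \citep{chapel,bai}. \citet{cbd} propose \emph{truncation} instead. Their Tukey's GW (TGW) matches all the mass and caps each distortion at a threshold $\tau$, which leads to the problem
\begin{equation*}
\inf_{\pi\in\Pi(\mu,\nu)}\big\|\,|d_X(x,x')-d_Y(y,y')|\wedge\tau\,\big\|_{L^p(\pi\otimes\pi)} .
\end{equation*}
In optimal transport (OT) the two remedies coincide. This identity is what allows the truncated cost ROBOT to be read as outlier removal \citep{robot}. \citet[Section 4.1]{cbd} present TGW as the extension of ROBOT to distinct spaces. They bound it above by ROBOT, and their contamination bound shows that replacing an $\epsilon$-fraction of a distribution moves it by at most $\tau\epsilon^{1/p}$ in TGW. Thus shapes that agree up to a few outliers have small TGW.

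We ask how much of the converse can hold. If TGW is small, can the shapes be aligned well after a few points are removed? The obstacle is that truncation forgives \emph{pairs}, whereas trimming removes \emph{points}, and a sparse set of bad pairs may touch every point. Whether Euclidean geometry permits this depends on the power $q$ to which the distances are raised. \citet{cbd} define TGW with $q=1$ and also work with $q=2$. These two choices turn out to behave very differently.

\textbf{Contributions:} Write $\TT\le\PP$ for the TGW and PGW costs, normalized to $[0,1]$, between distributions on $\R^d$ and $\R^{d'}$, where $d\ge d'$ and $d\ge2$.
\begin{itemize}
\item For $q\ge2$ we prove $\PP\lesssim\sqrt{k\TT}+k^{p/6}\TT^{2/3}$, where $k=d'$ if $q=2$ and $k=d$ if $q>2$ (Proposition \ref{main}). No moment or diameter enters the bound. The proof turns any TGW plan into a partial plan on which \emph{every} distortion is controlled (Proposition \ref{uniform}).
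\item We construct examples showing that neither term can be improved, in its exponent or in its dependence on the dimensions. The second term is needed precisely when $p>4$. For $q<2$, we give pairs with $\TT\to0$ and $\PP\to1$. For $p\le4$, the contamination level up to which TGW can certify an alignment is therefore $0$, of order $1/d'$, or of order $1/d$, according as $q<2$, $q=2$ or $q>2$ (Remark \ref{breakdown}).
\item For $q=1$ and supports of diameter at most $D\tau$, we find the exact order of the least $\TT$ compatible with a constant $\PP$ (Proposition \ref{bounded}). When $p=2$ and $d=d'$, it is $D^{-1/2}$ in the plane, $D^{-2/3}(\log D)^{1/3}$ in $\R^3$, and $D^{-2/3}$ in every higher dimension.
\end{itemize}

\section{Related Work}
Partial alignment was introduced by \citet{chapel}. We use the penalized form of \citet{bai}, which defines a metric. \citet{chhoa} study the metric properties of mass-constrained forms, and \citet{gong} show that partial GW is a minimax optimal estimator of GW under contamination. We are not aware of an earlier upper bound on PGW in terms of TGW, beyond the trivial one that loses a power of the diameter.

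The closest results concern distances that agree \emph{exactly}. \citet{bt} show that if two labelled configurations in $\R^d$ disagree on a fraction $t$ of their distances, then an isometry matches all but an $O(d\sqrt t)$ fraction of the points. Work on the log-rank conjecture finds large zero submatrices in sparse matrices of low rank \citep{gl,st,hmst}. We borrow its idea that a sparse matrix with no large zero block contains a large permutation-like submatrix. A small TGW cost, however, allows every distance to be slightly wrong and a few to be arbitrarily wrong, and for general $q$ the matrix of distortions has no rank bound. The dependence on $p$ and $q$ found here has no counterpart in the exact problem. Deleting points or repairing distances to make a metric Euclidean has also been studied as an algorithmic task \citep{sw,bentert}.

Several of our tools are classical. The trimming step is a measure-theoretic form of the vertex cover algorithm of \citet{be}. Lemma \ref{count} adapts the rank bound for perturbed identity matrices \citep{welch,alon}. Section \ref{sec:plain} exploits the fact that near-isometries are much less rigid on thin sets than on thick ones \citep{atv}, together with the cone criterion for Lipschitz graphs \citep[Chapter 15]{mattila}.

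\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $e_i$ for the standard basis vectors, and $a\wedge b=\min\{a,b\}$. The mass of a nonnegative measure $\gamma$ is $|\gamma|$. The couplings of Borel probability measures $\mu,\nu$ form the set $\Pi(\mu,\nu)$. The nonnegative measures whose marginals are at most $\mu$ and $\nu$ form $\Pi_\le(\mu,\nu)$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants whose dependence is stated where they are used.

\section{Preliminaries}
Throughout, $p,q\in[1,\infty)$, $d\ge d'\ge1$ and $d\ge2$. The measures $\mu$ and $\nu$ are arbitrary Borel probability measures on $\R^d$ and $\R^{d'}$. A point of $\Z=\R^d\times\R^{d'}$ is written $z=(x,y)$, or $z=(x(z),y(z))$. The \emph{distortion} between two such points is
\begin{equation*}
\Delta_q(z,z')\coloneqq\|x-x'\|^q-\|y-y'\|^q .
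\end{equation*}
Dilating both spaces by $\tau^{-1/q}$ reduces any threshold $\tau>0$ to $1$, so we take $\tau=1$.

\textbf{Truncation:} For a probability measure $\pi$ on $\Z$, let
\begin{equation*}
t(\pi)\coloneqq\iint\big(|\Delta_q|\wedge1\big)^p\,d\pi\otimes\pi,
\qquad\text{and put}\qquad
\TT(\mu,\nu)\coloneqq\inf_{\pi\in\Pi(\mu,\nu)}t(\pi).
\end{equation*}
In the notation of \citet{cbd}, $\TT=(2d_{\mathrm{TGW}}/\tau)^p$.

\textbf{Trimming:} The partial cost is
\begin{equation}\label{defP}
\PP(\mu,\nu)\coloneqq\inf_{\gamma\in\Pi_\le(\mu,\nu)}\Big\{\iint|\Delta_q|^p\,d\gamma\otimes\gamma+1-|\gamma|^2\Big\}.
\end{equation}
This is the cost of \citet{bai} with penalty $\lambda=\tau^p/2$, divided by $\tau^p$. Every $\gamma\in\Pi_\le(\mu,\nu)$ lies below some coupling $\pi$, and $\pi\otimes\pi-\gamma\otimes\gamma$ has mass $1-|\gamma|^2$. Hence $\TT\le\PP\le1$. In OT with a cost $c$, the reverse of the first inequality follows by restricting a plan to $\{c\le1\}$. That argument fails here because $\{|\Delta_q|\le1\}$ is not a product set.

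\textbf{Standard facts:} We use the following results.
\begin{enumerate}[(F1)]
\item For real symmetric matrices with eigenvalues in decreasing order, $\sum_i(\lambda_i(A)-\lambda_i(B))^2\le\|A-B\|_{\mathrm F}^2$ \citep{hw}.
\item For $0<\alpha\le1$, every finite subset of a Euclidean space admits a map $\Phi$ into a Euclidean space with $\|\Phi(z)-\Phi(z')\|=\|z-z'\|^\alpha$ \citep{schoenberg}.
\item If $v,v'$ are independent and uniform on $\{\pm r^{-1/2}\}^r$, then $\E|\langle v,v'\rangle|^p\le C_p\,r^{-p/2}$ (Khintchine's inequality).
\end{enumerate}

\section{The Gap Between Truncation and Trimming}
The best possible converse to $\TT\le\PP$ is described by one function.

\begin{definition}[Truncation profile]
For $0<u<1$, let $\Theta(u)\coloneqq\inf\{\TT(\mu,\nu):\PP(\mu,\nu)\ge u\}$. Let $\Theta_D(u)$ be the same infimum over pairs whose supports both have diameter at most $D$.
\end{definition}

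Thus $\TT<\Theta(u)$ guarantees $\PP<u$, and no larger threshold does. For $q\ge2$, define the \emph{effective dimension}
\begin{equation*}
k\coloneqq\begin{cases}d'&\text{if }q=2,\\ d&\text{if }q>2.\end{cases}
\end{equation*}

\begin{proposition}[Sharp profile]\label{main}
The following hold with constants depending only on $p$ and $q$.
\begin{enumerate}[(i)]
\item If $q\ge2$, all $\mu,\nu$ satisfy $\PP\lesssim\sqrt{k\TT}+k^{p/6}\,\TT^{2/3}$.
\item If $q\ge2$, this is optimal at every level $0<u\le\frac12$:
\begin{equation*}
\Theta(u)\asymp\min\Big\{\frac{u^2}{k},\ \frac{u^{3/2}}{k^{p/4}}\Big\}.
\end{equation*}
\item If $q<2$, then $\Theta(u)=0$ for all $0<u<1$.
\end{enumerate}
\end{proposition}

The second term in (ii) is the smaller one exactly when $u>k^{2-p/2}$, which requires $p>4$. We prove the three parts in Sections \ref{sec:trim}, \ref{sec:examples} and \ref{sec:plain} respectively.

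\subsection{Plan Trimming: From Pairs to Points}\label{sec:trim}
We remove mass from a plan in badly distorted pairs until no such pair is left. We then show that the removed mass is itself expensive under the truncated cost, so there cannot be much of it.

Call a probability measure $\sigma$ on $\Z$ \emph{$M$-conflicting} if some $\theta\in\Pi(\sigma,\sigma)$ is concentrated on $\{|\Delta_q|>M\}$.

\begin{lemma}[Greedy trimming]\label{greedy}
Let $\pi\in\Pi(\mu,\nu)$ and $M\ge1$. There is a measure $0\le\gamma\le\pi$ with $|\Delta_q|\le M$ on $(\supp\gamma)^2$ such that $w\coloneqq1-|\gamma|$ satisfies
\begin{equation}\label{Pbound}
\PP(\mu,\nu)\le M^p\,t(\pi)+2w .
\end{equation}
If $w>0$, then $\sigma\coloneqq(\pi-\gamma)/w$ is $M$-conflicting and $t(\sigma)\le t(\pi)/w^2$.
\end{lemma}

\begin{proof}
The set $\{|\Delta_q|>M\}$ is open and misses the diagonal. It is therefore a countable union of open rectangles $U_i\times V_i$ with $U_i\cap V_i=\emptyset$. Start from $\gamma_0=\pi$ and put $w_i=\gamma_{i-1}(U_i)\wedge\gamma_{i-1}(V_i)$. If $w_i=0$, let $\gamma_i=\gamma_{i-1}$. Otherwise let $\alpha_i,\beta_i$ be the normalized restrictions of $\gamma_{i-1}$ to $U_i,V_i$, and let $\gamma_i=\gamma_{i-1}-w_i(\alpha_i+\beta_i)$. In both cases $\gamma_i\ge0$ and $\gamma_i(U_i)\gamma_i(V_i)=0$.

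Let $\gamma=\pi-\sum_iw_i(\alpha_i+\beta_i)$. The open set $\{|\Delta_q|>M\}$ is null for $\gamma\otimes\gamma$, so it misses $(\supp\gamma)^2$. There we have $|\Delta_q|\le M(|\Delta_q|\wedge1)$. Together with $1-|\gamma|^2\le2w$, this gives \eqref{Pbound}. If $w>0$, the required coupling is $\theta=w^{-1}\sum_iw_i(\alpha_i\otimes\beta_i+\beta_i\otimes\alpha_i)$, and $\sigma\le\pi/w$ gives the last claim.
\end{proof}

For a finitely supported plan, the construction is one pass over the pairs of atoms.

Given pairs $(a_i,b_i)\in\Z^2$, $1\le i\le m$, their \emph{cross distortions} are the $4m(m-1)$ numbers $\Delta_q(z,z')$ with $z\in\{a_i,b_i\}$, $z'\in\{a_j,b_j\}$ and $i\ne j$. The next lemma extracts many bad pairs with small cross distortions from a cheap conflicting measure.

\begin{lemma}[Sampling]\label{sample}
Let $\sigma$ be $M$-conflicting and $f:\Z^2\to[0,\infty)$ be measurable. Let $m\ge1$ be an integer with $64m\iint f\,d\sigma\otimes\sigma\le1$. Then there are $m$ pairs $(a_i,b_i)\in(\supp\sigma)^2$ such that, for every $i$,
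\begin{equation*}
|\Delta_q(a_i,b_i)|>M
\qquad\text{and}\qquad
\sum_{j\ne i}\ \sum_{z\in\{a_i,b_i\}}\ \sum_{z'\in\{a_j,b_j\}}f(z,z')\le\frac14 .
\end{equation*}
\end{lemma}

\begin{proof}
Draw $2m$ independent pairs from $\theta$. Points of different pairs are independent with law $\sigma$, so each of the $2m$ sums has mean at most $8m\iint f\,d\sigma\otimes\sigma\le\frac18$. By Markov's inequality, each is at most $\frac14$ with probability at least $\frac12$. Hence, with positive probability, at least $m$ of the sums are at most $\frac14$. Keep $m$ such pairs. Deleting the others only decreases the sums.
\end{proof}

Euclidean geometry limits the number of such pairs. This is where the effective dimension appears.

\begin{lemma}[Counting bad pairs]\label{count}
Let $q\ge2$ and $h>0$. Suppose $m$ pairs satisfy $|\Delta_q(a_i,b_i)|\ge h$, and the squares of their cross distortions sum to at most $mh^2/4$. Then $m<K$, where $K=3d'$ if $q=2$, and $K=C_qd$ for an integer $C_q$ depending only on $q$ if $q>2$.
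\end{lemma}

\begin{proof}
\emph{Case $q=2$.} List the $2m$ points as $z_n=(x_n,y_n)$. If $\sum_nc_n=0$, then
\begin{equation*}
\sum_{n,n'}c_nc_{n'}\Delta_2(z_n,z_{n'})=2\Big\|\sum_nc_ny_n\Big\|^2-2\Big\|\sum_nc_nx_n\Big\|^2 .
\end{equation*}
This is nonpositive on the subspace $\{\sum_nc_n=0,\ \sum_nc_ny_n=0\}$, of codimension at most $d'+1$. So the matrix $(\Delta_2(z_n,z_{n'}))$ has at most $d'+1$ positive eigenvalues. Multiply the two rows and the two columns of pair $i$ by $|\Delta_2(a_i,b_i)|^{-1/2}$, for every $i$. This congruence preserves the number of positive eigenvalues. The result is $S+E$, where $S$ is block diagonal with $m$ blocks $\pm\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\|E\|_{\mathrm F}^2\le m/4$. The $m$ largest eigenvalues of $S$ equal $1$, so (F1) gives $m-(d'+1)\le m/4$. Thus $m\le\frac43(d'+1)<3d'$.

\emph{Case $q>2$.} We replace $\Delta_q$ by a random kernel of rank $O(d)$ whose entries have comparable size. Put $s=q-2$ and $\widetilde\Delta(z,z')=\Delta_2(z,z')\|z-z'\|^s$. For real numbers $a\ge b\ge0$,
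\begin{equation*}
a^s(a^2-b^2)\le a^q-b^q\le\tfrac q2\,a^s(a^2-b^2),
\qquad a^s\le(a^2+b^2)^{s/2}\le2^{s/2}a^s .
\end{equation*}
Consequently,
\begin{equation}\label{compare}
\tfrac2q|\Delta_q|\le|\widetilde\Delta|\le2^{s/2}|\Delta_q| .
\end{equation}
Let $l=\lceil s\rceil$, and take $\Phi$ from (F2) for the $2m$ points, with $\alpha=s/l$. Set $\phi=\langle g,\Phi\rangle$ for a standard Gaussian vector $g$, and define the $m\times m$ matrix
\begin{equation*}
F_{ij}=\Delta_2(a_i,b_j)\big(\phi(a_i)-\phi(b_j)\big)^l .
\end{equation*}
Expanding the squared norms shows that the first factor has rank at most $d+d'+2\le4d$. The second has rank at most $l+1$ by the binomial theorem. Their entrywise product $F$ thus has rank at most $4(l+1)d$. Moreover, $F_{ij}$ has the law of $\widetilde\Delta(a_i,b_j)\,\xi^l$, where $\xi$ is standard normal.

Obtain $B$ from $F$ by multiplying row $i$ by $\operatorname{sign}(F_{ii})/|\widetilde\Delta(a_i,b_i)|$. By \eqref{compare} and the hypothesis,
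\begin{equation*}
\E\tr B=m\,\E|\xi|^l,
\qquad
\E\|B\|_{\mathrm F}^2\le m\Big(1+\frac{2^sq^2}{16}\Big)\E\xi^{2l}.
\end{equation*}
The trace is bounded by the sum of the singular values, so $(\tr B)^2\le\operatorname{rank}(B)\|B\|_{\mathrm F}^2$. Taking expectations and using Jensen's inequality gives $(\E\tr B)^2\le4(l+1)d\,\E\|B\|_{\mathrm F}^2$. Hence $m<C_qd$.
\end{proof}

\begin{proposition}[Uniform control after trimming]\label{uniform}
Let $q\ge2$, $\pi\in\Pi(\mu,\nu)$ and $M\ge1$. The measure $\gamma\le\pi$ of Lemma \ref{greedy}, on whose support every distortion is at most $M$ in absolute value, satisfies
\begin{equation*}
1-|\gamma|\lesssim\Big(\sqrt k+\big(k/M^2\big)^{p/4}\Big)\sqrt{t(\pi)},
\end{equation*}
with a constant depending only on $p$ and $q$.
\end{proposition}

\begin{proof}
Assume $w=1-|\gamma|>0$. Take $\sigma$ from Lemma \ref{greedy} and put $f=\big((|\Delta_q|/M)\wedge1\big)^2$. We claim that
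\begin{equation}\label{energy}
\iint f\,d\sigma\otimes\sigma>\frac1{64K}.
\end{equation}
Otherwise Lemma \ref{sample} applies with $m=K$. Every term in its sums is at most $\frac14$, so there $f=\Delta_q^2/M^2$. The resulting $K$ pairs contradict Lemma \ref{count} with $h=M$.

If $p\le2$, then $f\le(|\Delta_q|\wedge1)^p$, and \eqref{energy} gives $t(\sigma)\gtrsim1/k$. If $p>2$, we use $f\le(|\Delta_q|\wedge1)^p+M^{-2}(|\Delta_q|\wedge1)^2$. By Jensen's inequality, \eqref{energy} then gives $t(\sigma)+M^{-2}t(\sigma)^{2/p}\gtrsim1/k$. In both cases
\begin{equation*}
\frac{t(\pi)}{w^2}\ge t(\sigma)\gtrsim\min\Big\{\frac1k,\ \Big(\frac{M^2}{k}\Big)^{p/2}\Big\}. \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}(i)]
Fix a coupling $\pi$ and write $t=t(\pi)$. If $t=0$, then $\gamma=\pi$ shows that $\PP=0$. Otherwise choose $M^p=k^{p/6}t^{-1/3}\ge1$. Both $M^pt$ and $(k/M^2)^{p/4}\sqrt t$ then equal $k^{p/6}t^{2/3}$. Combine \eqref{Pbound} with Proposition \ref{uniform}, and take the infimum over $\pi$.
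\end{proof}

\begin{remark}[Exact distances]
Suppose two labelled finite configurations disagree on a fraction $t$ of their distances. Dilate them until every nonzero value of $|\Delta_2|$ exceeds $1$, and apply Proposition \ref{uniform} with $p=q=2$ and $M=1$. Deleting an $O(\sqrt{d't})$ fraction of the labels then leaves congruent configurations. This sharpens the $O(d\sqrt t)$ bound of \citet{bt}.
\end{remark}

\subsection{Extremal Configurations}\label{sec:examples}
We now build pairs with $\PP\ge u$ and with $\TT$ as small as part (i) allows. The measure $\mu$ contains $N$ pairs of atoms whose distances have no close counterpart in $\nu$. Any partial plan must remove part of each pair or pay for it. Truncation charges only the product of the two masses.

\begin{proof}[Proof of Proposition \ref{main}(ii)]
If $\PP\ge u$, one of the two terms in (i) is $\gtrsim u$. This gives the lower bound on $\Theta(u)$.

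For the upper bound, suppose first that $k\ge2$, and put $r=k-1$. Fix unit vectors $v_1,\dots,v_N\in\R^r$, to be chosen in Step 3. Put $v_0=0$ and $M=(N/u)^{1/p}$. We define points $a_0,\dots,a_N,b_1,\dots,b_N\in\Z$ depending on a parameter $R$, and let $\mu,\nu$ be the marginals of
\begin{equation*}
\pi=(1-2u)\,\delta_{a_0}+\frac uN\sum_{i=1}^N(\delta_{a_i}+\delta_{b_i}).
\end{equation*}
The points will have two properties.
\begin{enumerate}[(a)]
\item As $R\to\infty$, $\Delta_q(a_i,b_j)\to-2M\langle v_i,v_j\rangle$, while $\Delta_q(a_i,a_j)\to0$ and $\Delta_q(b_i,b_j)\to0$.
\item For large $R$, all $i\ge1$ and all $y,y'\in\supp\nu$, we have $\big|\|x(a_i)-x(b_i)\|^q-\|y-y'\|^q\big|\ge M$.
\end{enumerate}

\textit{\textbf{Step 1} (The points):} If $q=2$, work in $\R^r\times\R=\R^{d'}\subseteq\R^d$. With $c^2=M/2$, let
\begin{equation*}
x(a_i)=y(a_i)=(cv_i,\,2^iR),\qquad
x(b_j)=(cv_j,\,2^{N+j}R),\qquad
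y(b_j)=(-cv_j,\,2^{N+j}R).
\end{equation*}
Then (a) holds with equalities. A positive difference of two powers of $2$ determines both powers. So the quantity in (b) equals $2M$ if $\{y,y'\}=\{y(a_i),y(b_i)\}$, and tends to infinity otherwise.

If $q>2$, then $\R^r\times\R=\R^d$. With $c^2=2M/(qR^{q-2})$, let
\begin{equation*}
x(a_i)=\Big(cv_i,\ \sqrt{R^2-c^2-c^2\|v_i\|^2}\Big),\qquad
x(b_j)=(cv_j,\,0),\qquad
y(a_i)=Re_1,\qquad y(b_j)=0 .
\end{equation*}
Since $q>2$, we have $c\to0$, so the distortions within each group tend to $0$. Also $\|x(a_i)-x(b_j)\|^2=R^2-2c^2\langle v_i,v_j\rangle$, and a first-order expansion gives the rest of (a). As $\|y-y'\|\in\{R,0\}$, the quantity in (b) tends to $2M$ or to infinity.

\textit{\textbf{Step 2} (Every partial plan is expensive):} Let $\gamma\in\Pi_\le(\mu,\nu)$. Let $\alpha_i,\beta_i\in[0,1]$ be the values at $x(a_i),x(b_i)$ of the density of its first marginal with respect to $\mu$. By (b),
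\begin{equation*}
\iint|\Delta_q|^p\,d\gamma\otimes\gamma\ge M^p\frac{u^2}{N^2}\sum_{i=1}^N\alpha_i\beta_i=\frac uN\sum_{i=1}^N\alpha_i\beta_i .
\end{equation*}
Also $1-|\gamma|^2\ge1-|\gamma|\ge\frac uN\sum_{i=1}^N(2-\alpha_i-\beta_i)$. Since $\alpha\beta+2-\alpha-\beta=1+(1-\alpha)(1-\beta)\ge1$, we obtain $\PP(\mu,\nu)\ge u$.

\textit{\textbf{Step 3} (The full plan is cheap):} Letting $R\to\infty$ in $t(\pi)$ and using (a),
\begin{equation*}
\Theta(u)\le\frac{2u^2}{N^2}\Big(N+(2M)^p\sum_{i\ne j}|\langle v_i,v_j\rangle|^p\Big).
\end{equation*}
An orthonormal basis, with $N=r$, gives $\Theta(u)\le2u^2/r$. By (F3), for every $N$ some choice of normalized sign vectors gives
\begin{equation*}
\Theta(u)\lesssim u^2/N+uNr^{-p/2}.
\end{equation*}
If $u^{3/2}r^{-p/4}<u^2/r$, then $\sqrt u\,r^{p/4}>1$, and $N=\lceil\sqrt u\,r^{p/4}\rceil$ yields $\Theta(u)\lesssim u^{3/2}r^{-p/4}$. Since $r\ge k/2$, this settles the case $k\ge2$.

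If $k=1$, take $N=1$ and the points $a_0=(0,0)$, $a_1=(R,R)$, $b_1=(3R,-3R)$ of $\R\times\R$. Property (b) holds because $2\notin\{0,1,3,4\}$, so Step 2 gives $\PP\ge u$. Only the pair $(a_1,b_1)$ is distorted, so $t(\pi)\le2u^2$.
\end{proof}

For $q>2$, the measure $\nu$ in this example has only two atoms. Thus the dependence on the smaller dimension is special to $q=2$.

\subsection{Plain Distances and Thin Shapes}\label{sec:plain}
For $q<2$, a displacement orthogonal to a flat is almost invisible from distant points of that flat. Let
\begin{equation*}
\kappa\coloneqq d'\wedge(d-1)\ge1
\end{equation*}
be the largest dimension of a flat that fits in both spaces and leaves a spare direction in $\R^d$.

\begin{proof}[Proof of Proposition \ref{main}(iii)]
Fix integers $L\ge1/(1-u)$ and $n\ge2$. Put $N=n^\kappa$ and $W=N^{1/(pq)}$, and let $S\ge W$. Let $\nu$ be uniform on the grid $G=\{S,2S,\dots,nS\}^\kappa$, and let $\mu$ be uniform on $G\times\{W,2W,\dots,LW\}$.

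Take $\gamma\in\Pi_\le(\mu,\nu)$. Two atoms of $\gamma$ with the same $y$ and different $x$ have $|\Delta_q|^p\ge W^{pq}=N$. By the Cauchy-Schwarz inequality and the bound $\gamma(x,y)\le1/(NL)$, such pairs have total mass
\begin{equation*}
\sum_y\Big(\sum_x\gamma(x,y)\Big)^2-\sum_{x,y}\gamma(x,y)^2\ge\frac{|\gamma|^2}{N}-\frac1{NL}.
\end{equation*}
Hence $\PP(\mu,\nu)\ge1-1/L\ge u$.

Now couple $\mu$ and $\nu$ by projecting onto $G$. Two independent draws share their $y$ with probability $1/N$. When $y\ne y'$, concavity of $s\mapsto s^{q/2}$ gives $0\le\Delta_q\le(LW)^2\|y-y'\|^{q-2}$. Therefore
\begin{equation}\label{grid}
\TT(\mu,\nu)\le\frac1N+\frac{(LW)^{2p}}{N^2}\sum_{y\ne y'\in G}\|y-y'\|^{(q-2)p}.
\end{equation}
Let $S\to\infty$, and then $n\to\infty$.
\end{proof}

These shapes have large diameter, as they must. For $q=1$ and diameters at most $D\ge1$, taking $\gamma=\pi$ in \eqref{defP} gives $\PP\le D^p\,\TT$, so $\Theta_D(u)\ge uD^{-p}$. The true order is much larger, and the grid attains it.

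\begin{proposition}[Sharp profile on bounded supports]\label{bounded}
Let $q=1$ and $0<u<1$. For all sufficiently large $D$, with constants depending only on $p$, $d$ and $u$,
\begin{equation*}
\Theta_D(u)\asymp
\begin{cases}
D^{-p\kappa/(p+2\kappa)}&\text{if }\kappa<p,\\
D^{-p/3}(\log D)^{1/3}&\text{if }\kappa=p,\\
D^{-p/3}&\text{if }\kappa>p.
\end{cases}
\end{equation*}
\end{proposition}

The role of Lemma \ref{count} is now played by a packing bound, proved in Appendix \ref{app}.

\begin{lemma}[Packing bad pairs]\label{pack}
There are $M_0,C\ge1$, depending only on $d$, with the following property. Let $M\ge M_0$. Suppose $m$ pairs satisfy $|\Delta_1(a_i,b_i)|>M$, all their cross distortions satisfy $|\Delta_1|\le1$, and the $y$-parts of their points lie in a set of diameter at most $D$. Then $m\le C\big(1+(D/M^2)^\kappa\big)$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{bounded}]
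\emph{Upper bound.} Use the grid example with $L=\lceil1/(1-u)\rceil$. Around a point of $G$, there are $O(i^{\kappa-1})$ points of $G$ at sup-distance $iS$. With $H_n=\sum_{i=1}^ni^{\kappa-1-p}$, inequality \eqref{grid} therefore gives
\begin{equation*}
\TT\lesssim\frac1N\Big(1+\frac{W^{2p}H_n}{S^p}\Big).
\end{equation*}
Choose $S=W^2H_n^{1/p}\ge W$. Then $\TT\lesssim1/N$, and both diameters are $O(nS)$. In the three cases, $nS$ has order $N^{1/\kappa+2/p}$, $(N^3\log N)^{1/p}$ and $N^{3/p}$ respectively. Taking the largest $n$ for which both diameters are at most $D$ gives the stated bounds.

\emph{Lower bound.} Suppose $\PP(\mu,\nu)\ge u$ and both diameters are at most $D$. Fix a coupling $\pi$ and write $t=t(\pi)$, so that $t\ge uD^{-p}>0$. Define
\begin{equation*}
M=\Big(\frac u{2t}\Big)^{1/p},\qquad \beta=\frac{M^2}{D}\asymp\frac{t^{-2/p}}{D}.
\end{equation*}
If $M<M_0$, then $t\gtrsim1$ and we are done. Otherwise \eqref{Pbound} forces $w\ge u/4$, and Lemma \ref{greedy} gives an $M$-conflicting $\sigma\le\pi/w$ with $t(\sigma)\lesssim t$.

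For $0<\lambda\le1$, let $\eta(\lambda)=(\sigma\otimes\sigma)\{|\Delta_1|>\lambda\}$. Suppose $64m\,\eta(\lambda)\le1$. Lemma \ref{sample}, with $f$ the indicator of this set, gives $m$ pairs of distortion above $M$ whose cross distortions are all at most $\lambda$ in absolute value. Dilate by $1/\lambda$ and apply Lemma \ref{pack} with $M/\lambda$ and $D/\lambda$. This gives $m\le C(1+(\lambda/\beta)^\kappa)$. The supposition thus fails for the least integer $m$ above this bound, and so $\eta(\lambda)\gtrsim(1+(\lambda/\beta)^\kappa)^{-1}$. It follows that
\begin{equation*}
t\gtrsim t(\sigma)=\int_0^1p\lambda^{p-1}\eta(\lambda)\,d\lambda\gtrsim\int_0^1\frac{\lambda^{p-1}\,d\lambda}{1+(\lambda/\beta)^\kappa}.
\end{equation*}
If $\beta\ge\frac12$, then again $t\gtrsim1$. Otherwise, integrating over $[\beta,1]$ gives
\begin{equation*}
t\gtrsim\beta^\kappa\quad(\kappa<p),\qquad
t\gtrsim\beta^p\log(1/\beta)\quad(\kappa=p),\qquad
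t\gtrsim\beta^p\quad(\kappa>p).
\end{equation*}
Substituting $\beta\asymp t^{-2/p}/D$ proves the first and third cases. In the second, we first get $t\gtrsim D^{-p/3}$, hence $\beta\lesssim D^{-1/3}$. So $\log(1/\beta)\gtrsim\log D$ for large $D$, and $t^3\gtrsim D^{-p}\log D$.
\end{proof}

\begin{remark}[Tolerance to contamination]\label{breakdown}
Call $(\mu,\nu)$ \emph{$\epsilon$-congruent} if some partial plan of mass $1-\epsilon$ has no distortion. This holds when $\mu$ is a Huber $\epsilon$-contamination of an isometric copy of $\nu$. Such pairs have $\TT\le\PP\le2\epsilon$, and $\TT=2\epsilon(1-\epsilon)$ for $\mu=(1-\epsilon)\delta_0+\epsilon\delta_{e_1}$, $\nu=\delta_0$. Hence a threshold on $\TT$ separates all $\epsilon$-congruent pairs from all pairs with $\PP\ge\frac12$ if $2\epsilon<\Theta(\frac12)$, and no threshold does if $2\epsilon(1-\epsilon)>\Theta(\frac12)$. The critical level of contamination is therefore of order $k^{-\max\{1,p/4\}}$ for $q\ge2$, and it is zero for $q<2$. For $p\le4$, this resembles the breakdown bound of order $1/d$ for M-estimators of scatter \citep{maronna}.
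\end{remark}

\begin{remark}[Other losses]
Retuning the threshold or smoothing the cap does not close the gap. Replace $(|\Delta_q|\wedge1)^p$ by $\rho(|\Delta_q|)$ for any measurable $\rho:[0,\infty)\to[0,1]$ with $\rho(0+)=\rho(0)=0$, and leave $\PP$ unchanged. In the orthonormal example, the distortions tend to zero outside a set of pairs of mass $2u^2/(k-1)$. In the grid example, they do so outside a set of mass $1/N$. So the bounds $\Theta(u)\lesssim u^2/k$ for $q\ge2$ and $\Theta(u)=0$ for $q<2$ persist. All our examples also apply to the locally robust GW of \citet[Section 4.2]{cbd}, since $|(a\wedge1)-(b\wedge1)|\le|a-b|\wedge1$ for $a,b\ge0$.
\end{remark}

\section{Discussion}
We have determined how much of the ROBOT identity survives in Euclidean alignment. With squared distances, a small TGW cost certifies that the shapes align after trimming. For $p\le4$ the certificate loses exactly a square root and a factor $\sqrt{d'}$, and the inliers can be read off any TGW plan greedily. Larger powers of the distance replace $d'$ by $d$. With plain distances, TGW gives no such certificate unless the diameter is bounded, and its strength then decays at the rates of Proposition \ref{bounded}. This favours $q=2$ when TGW is meant to be interpreted as outlier removal.

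Some cases are not covered. We excluded $d=d'=1$, and we treated bounded supports only for $q=1$ with $u$ and $d$ fixed. For $q\ge2$ and $u>\frac12$, we prove only the lower bound on $\Theta(u)$. As $u\to1$, the question becomes one of finding a small well-aligned part, which is closer to the zero-submatrix problems of \citet{hmst}.

\appendix
\section{Technical details and proofs}\label{app}

\subsection*{Proof of Lemma \ref{pack}}
All constants here depend only on $d$. We use $|\Delta_2|=|\Delta_1|\,(\|x-x'\|+\|y-y'\|)$. For points $z,z'$ of different pairs, this gives
\begin{equation}\label{cross}
|\Delta_2(z,z')|\le2\|y-y'\|+1 .
\end{equation}
For one of the pairs $(a,b)$, write $\delta=|\Delta_1(a,b)|>M$ and $\ell=\|x(a)-x(b)\|+\|y(a)-y(b)\|\ge\delta$. Its \emph{scale} is $h=2^nM^2$, where $n\ge0$ is the integer with $2^nM\le\ell<2^{n+1}M$. Put $K=3d'$ and $\varepsilon=1/(36\sqrt K)$, and require $M_0\ge2/\varepsilon$. A pair of scale $h$ then satisfies
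\begin{equation}\label{scale}
|\Delta_2(a,b)|=\delta\ell\ge h,\qquad 1\le\ell\le 2h/M\le\varepsilon h .
\end{equation}

\textit{\textbf{Step 1} (Pairs cannot cluster):} Fewer than $K$ pairs of scale $h$ can have $y(a)$ in one closed ball of radius $\varepsilon h$. Indeed, for $K$ such pairs, \eqref{scale} places all $y$-parts in a set of diameter $4\varepsilon h$. By \eqref{cross}, the cross values of $|\Delta_2|$ are at most $9\varepsilon h$. Their squares sum to at most $4K^2\cdot81\varepsilon^2h^2=Kh^2/4$, which contradicts Lemma \ref{count} for $q=2$.

Let $h_*$ be the least number of the form $2^nM^2$, $n\ge0$, with $\varepsilon h_*\ge D$. Pairs of scale at least $h_*$ have $|\Delta_2(a,b)|\ge h_*$, and their cross values of $|\Delta_2|$ are at most $2D+1\le3\varepsilon h_*$. By the same argument, there are fewer than $K$ of them in total.

Now fix a scale $h<h_*$, so that $\varepsilon h<D$. Let $A$ be a maximal subset of the points $y(a)$ of pairs of this scale with mutual distances greater than $\varepsilon h$. There are at most $K|A|$ pairs of scale $h$. It suffices to prove
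\begin{equation}\label{net}
|A|\lesssim(D/h)^\kappa,
\end{equation}
because summing over the scales $h=2^nM^2$ then gives $m\lesssim1+(D/M^2)^\kappa$. If $d>d'$, then $\kappa=d'$ and \eqref{net} is the volume bound in $\R^{d'}$. Assume from now on that $d=d'$, so $\kappa=d-1$.

\textit{\textbf{Step 2} (Each point has an empty cone):} Consider the disjoint cones
\begin{equation*}
\Gamma_i=\Big\{v\ne0:\ \big\|v/\|v\|-e_i\big\|\le\frac1{2\sqrt d}\Big\},\qquad 1\le i\le d .
\end{equation*}
We claim that for each $y(a)\in A$, at least one of the sets $y(a)+\Gamma_i$ misses $A$. Suppose not. Translate so that $a=0$, and write its partner as $b=(x,y)$. There are points $z_i=(x_i,y_i)$, from $d$ distinct other pairs, with $y_i\in\Gamma_i$ and $r_i\coloneqq\|y_i\|>\varepsilon h$. By \eqref{cross} and \eqref{scale},
\begin{equation*}
|\Delta_2(a,z_i)|\le3r_i,\qquad
|\Delta_2(z_i,z_j)|\le3(r_i+r_j),\qquad
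|\Delta_2(b,z_i)|\le5r_i .
\end{equation*}
Let $U$ and $V$ be the $d\times d$ matrices with rows $x_i/r_i$ and $y_i/r_i$. Then $\|V-I\|_{\mathrm F}\le\frac12$, so $\|V^{-1}\|\le2$. For any $z,z'\in\Z$, polarization gives
\begin{equation*}
2\langle x(z),x(z')\rangle-2\langle y(z),y(z')\rangle=\Delta_2(0,z)+\Delta_2(0,z')-\Delta_2(z,z').
\end{equation*}
Apply this to $(z_i,z_j)$ and to $(b,z_i)$. Using $\ell\le2h/M$ and $\delta>M$, we obtain
\begin{equation*}
\big|(UU^{\top}-VV^{\top})_{ij}\big|\le\frac{3(r_i+r_j)}{r_ir_j}\lesssim\frac1h,
\qquad
\big|(Ux-Vy)_i\big|\le\frac{\delta\ell}{2r_i}+4\lesssim\frac\delta M .
\end{equation*}
So $Q=V^{-1}U$ satisfies $\|QQ^{\top}-I\|\lesssim1/h$ and $\|Qx-y\|\lesssim\delta/M$. Since $Q$ is square, $Q^{\top}Q$ and $QQ^{\top}$ have the same spectrum. Hence $\big|\|Qx\|-\|x\|\big|\lesssim\|x\|/h\le2/M$. We conclude that
\begin{equation*}
\delta=\big|\|x\|-\|y\|\big|\lesssim\delta/M,
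\end{equation*}
which is impossible once $M_0$ is large enough. This proves the claim.

\textit{\textbf{Step 3} (Projection):} By Step 2, $A$ is the union of the sets $A_i=\{y\in A:(y+\Gamma_i)\cap A=\emptyset\}$. Take distinct $y,y'\in A_i$, ordered so that $v=(y-y')/\|y-y'\|$ has $i$-th coordinate $v_i\ge0$. As $v\notin\Gamma_i$,
\begin{equation*}
\frac1{4d}<\|v-e_i\|^2=2(1-v_i)\le2(1-v_i^2).
\end{equation*}
The projections of the points of $A_i$ onto $e_i^\perp$ are therefore more than $\varepsilon h/\sqrt{8d}$ apart. They lie in a set of diameter at most $D$, so the volume bound in $\R^{d-1}$ gives $|A_i|\lesssim(D/h)^{d-1}$. Summing over $i$ proves \eqref{net}. \qed

\end{document}
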